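# The limit of enhanced likelihood classification from positive and unlabeled data: a Beta law for PageRank and its exact error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida, Washio, Ohshiro and Taniguchi built classifiers for positive and unlabeled data on the invariance of the maximum likelihood rule to the class prior. For scarce positive labels they proposed an iteration, EL-PUC. We ask what this iteration converges to, and whether its limit keeps the invariance. The limit is a personalized PageRank score. For a nonparametric family of low-noise likelihoods, and with as little as one label, we prove that the rescaled score converges to a Beta distribution function of the Bayes posterior. This gives the exact asymptotic error. The invariance survives if and only if the two log-likelihoods are equally steep where the classes meet. Otherwise the error grows by an explicit factor, whose supremum for balanced data is $\sqrt2$. A correction based on two counts of unlabeled points removes this loss. The number of unlabeled points it needs has the best possible exponent, even among fully supervised methods.

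**Keywords:** Positive and unlabeled data, likelihood invariance, personalized PageRank, Bayes error, metastability

## 1. Introduction

Classification from positive and unlabeled data (PUC) arises when a sensor can be calibrated briefly on one class and then records a long stream of unidentified objects. In the single molecule measurement of [13], for example, 20 labeled noise pulses accompany 800 unlabeled pulses.

Write $p_P$ and $p_N$ for the likelihoods of the two classes. The labeled set $D_P$ follows $p_P$, and the unlabeled set $D_U$ follows

$$p_D=\pi p_P+(1-\pi)p_N,$$

where $\pi\in(0,1)$ is unknown. The prior at measurement time may be different. The starting point of [13] is that $p_P\ge p_D$ holds exactly when $p_P\ge p_N$, so the maximum likelihood (ML) rule needs neither prior. Naive Likelihood PUC (NL-PUC) inserts kernel estimates into this comparison. Enhanced Likelihood PUC (EL-PUC) first re-estimates $p_P$ by repeatedly reweighting $D_U$.

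This enhancement raises a question. The estimate of $p_P$ is now built from data whose law depends on $\pi$. Does the resulting classifier still approximate the ML rule, whatever $\pi$ is? The analysis in [13] concerns the mean square error of the density estimate. It identifies neither the limit of the iteration nor its classification error.

We answer the question for accurate sensors, that is, as the noise level tends to zero. Let $\eta=\pi p_P/p_D$ be the posterior, $R^*$ the balanced error of the ML rule, and $I_x(a,b)$ the Beta$(a,b)$ distribution function. Under the assumptions of Section 2 we obtain four results.

1. The iteration converges to a density $\hat p^{(\infty)}$ satisfying
$$\pi\,\hat p^{(\infty)}(x)/\hat p_D(x)\approx I_{\eta(x)}(2s,\,2-2s)$$
uniformly outside a set of probability $o(R^*)$. The likelihoods affect this distortion only through one number $s\in(0,1)$ (Theorem 1).
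2. If $s=1/2$, the distortion is the identity, and EL-PUC attains $(1+o(1))R^*$ from one label for every $\pi$. For other $s$ we compute the loss exactly. Its supremum is $\min(\pi,1-\pi)^{-1/2}$ (Theorem 2).
3. A data-driven threshold restores the ML error for every $s$ and $\pi$ (Theorem 3).
4. These results need $(1/R^*)^{1+\delta}$ unlabeled points, for any $\delta>0$. With $(1/R^*)^{1-\delta}$ points, no method stays within a constant factor of $R^*$ throughout the family, even if all points are labeled (Theorem 4).

## 2. Problem setting

The dimension $d$ and the prior $\pi$ are fixed. Limits are taken as the noise level $\varepsilon\to0$.

**Assumption 1.** For $Y\in\{P,N\}$, $p_Y=Z_Y^{-1}e^{-U_Y/\varepsilon}$, where $U_Y\in C^2(\mathbb R^d)$ does not depend on $\varepsilon$. There are points $\mu_P\ne\mu_N$ and constants $\lambda,\Lambda>0$ with

$$U_Y(\mu_Y)=0,\quad U_Y(x)\ge\lambda|x-\mu_Y|^2,\quad |\nabla U_Y(x)|\ge\lambda|x-\mu_Y|,\quad \|\nabla^2U_Y\|\le\Lambda .$$

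The function $\max(U_P,U_N)$ has a unique minimizer $x^*$. □

This covers all pairs of strongly convex potentials with bounded Hessians and distinct modes, as well as many nonconvex pairs. It implies $Z_Y\asymp\varepsilon^{d/2}$.

Let $J>0$ be the minimum of $\max(U_P,U_N)$. Each $U_Y$ has only one critical point, so $U_P(x^*)=U_N(x^*)=J$ and both gradients are nonzero there. They point in opposite directions, since there is no common direction of descent. Put $W=U_N-U_P$ and $\nu=\nabla W(x^*)$. Then

$$\nabla U_N(x^*)=s\nu,\qquad \nabla U_P(x^*)=-(1-s)\nu,\qquad s=\frac{|\nabla U_N(x^*)|}{|\nabla U_P(x^*)|+|\nabla U_N(x^*)|}.\tag{1}$$

The sets $D_P$ and $D_U=\{x_1,\dots,x_m\}$ are independent i.i.d. samples. Let $K$ be the density of $N(0,h^2I)$. Let $\hat p_P$ and $\hat p_D$ be the kernel estimates from $D_P$ and $D_U$, both using $K$. For $r\in(0,1)$, EL-PUC starts from $\hat p^{(1)}=\hat p_P$ and iterates

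$$\hat p^{(k+1)}(x)=(1-r)\hat p_P(x)+r\sum_j\tilde w^{(k)}_jK(x-x_j),\qquad \tilde w^{(k)}_j\propto\frac{\hat p^{(k)}(x_j)}{\hat p_D(x_j)},\quad \sum_j\tilde w^{(k)}_j=1.\tag{2}$$

At convergence, it outputs $P$ where $\hat p^{(\infty)}\ge\hat p_D$.

**Assumption 2.** The size $|D_P|\ge1$ is fixed, and

$$\liminf\varepsilon\log m>J,\qquad h=o(\varepsilon),\qquad 1-r\le h^{9d+4},\qquad \varepsilon\log(1-r)\to0 .\qquad\square$$

When $\log m\asymp1/\varepsilon$, the choice $h=(\log m)^{-2}$, $1-r=h^{9d+4}$ meets the last three conditions without knowledge of the model.

For a trained classifier, $R_P$ and $R_N$ denote its error probabilities on new positive and negative samples, given the training data. The ML rule minimizes $R=(R_P+R_N)/2$, with minimum $R^*$.

We write "w.h.p." for "with probability tending to one over the training data". Constants $c,C>0$ do not depend on $\varepsilon$. A quantity is *negligible* if it is $O(e^{-c/\varepsilon})$. By Assumption 2, it remains negligible after multiplication by fixed powers of $1/h$ and $1/(1-r)$.

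## 3. Related work

Three lines of work bear on the question. The first concerns the role of priors and labels. The immunity of the balanced error to contamination was established by Menon et al. [10]. Castelli and Cover [4] showed that, once the mixture components are known, one label gives expected error less than twice the Bayes error. Here the components are unknown, the unlabeled sample is finite, and the error statements hold in probability.

The second concerns graph methods, including personalized PageRank [1] and label propagation [14]. Green, Balakrishnan and Tibshirani [6] bound the error of PageRank in recovering a density cluster through conductance and mixing time. Schiebinger, Wainwright and Yu [12] and García Trillos, Hoffmann and Hosseini [5] show that Laplacian embeddings of well-separated nonparametric mixtures concentrate in orthogonal cones. These upper bounds do not resolve the thin layer where the Bayes rule makes its mistakes, so they do not determine the ratio to the Bayes error. Sharper results exist for Gaussian mixtures, namely the optimal error exponent of linear spectral clustering [8] and high-dimensional limits of graph methods [9]. We know of no earlier result giving the exact ratio for a graph method over a nonparametric family of mixtures.

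The third supplies our techniques. Nadler et al. [11] showed that the random walk used below approximates a diffusion with stationary density proportional to $p_D^2$. Their approximate calculation for two Gaussian wells is the closest precursor of our case $s=1/2$. Reducing a barrier crossing to one dimension goes back to Kramers [7], and the flatness of harmonic functions inside wells is a standard theme of metastability [2]. Martingale arguments on sampled graphs appear in [3].

## 4. Theoretical analysis and proposed correction

### 4.1. Errors of likelihood ratio rules

Let $\ell=\log(p_P/p_N)=W/\varepsilon+\log(Z_N/Z_P)$. Thresholding $\ell$ at $\theta$ gives the errors

$$A_P(\theta)=\int_{\ell<\theta}p_P,\qquad A_N(\theta)=\int_{\ell\ge\theta}p_N .$$

**Lemma 1.** We have $R^*=e^{-(J+o(1))/\varepsilon}$, and for fixed $\theta$,

$$A_P(\theta)\sim2s\,e^{(1-s)\theta}R^*,\qquad A_N(\theta)\sim2(1-s)\,e^{-s\theta}R^*.\qquad\square$$

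*Proof.* Both integrands are at most $C\varepsilon^{-d/2}e^{-\max(U_P,U_N)/\varepsilon}$ on their domains. Since $\nu\neq0$, there are balls arbitrarily close to $x^*$ on which $W$ has either strict sign. Hence both integrals are $e^{-(J+o(1))/\varepsilon}$. Any fixed neighborhood of $x^*$ contributes all but a fraction $o(1)$ of each.

Fix $\theta_1,\theta_2$ and $\iota>0$, and put $b=\theta_2-\theta_1-\iota$. On a small enough neighborhood of $x^*$, Eq. (1) shows that translation by $\varepsilon b\nu/|\nu|^2$ changes $\ell$ by $b$ and $\log p_P$ by $(1-s)b$, each to within $\iota$. It therefore maps the part of $\{\ell<\theta_1\}$ in this neighborhood into $\{\ell<\theta_2\}$, and

$$A_P(\theta_2)\ge(1-o(1))\,e^{(1-s)b-\iota}A_P(\theta_1).$$

Letting $\iota\to0$ and exchanging $\theta_1,\theta_2$ gives $A_P(\theta)/A_P(0)\to e^{(1-s)\theta}$. The same argument with $b=\theta_2-\theta_1+\iota$ gives $A_N(\theta)/A_N(0)\to e^{-s\theta}$.

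For $\theta>0$, comparing the densities on $\{0\le\ell<\theta\}$ yields

$$1\le\frac{A_P(\theta)-A_P(0)}{A_N(0)-A_N(\theta)}\le e^\theta .$$

Let $\varepsilon\to0$ and then $\theta\to0$. We get $A_P(0)/A_N(0)\to s/(1-s)$. Since $A_P(0)+A_N(0)=2R^*$, the lemma follows. □

### 4.2. Limit of the iteration

For $x\in\mathbb R^d$ define

$$a(x)=\frac{\hat p_P(x)}{\hat p_D(x)},\qquad T\phi(x)=\frac{\sum_jK(x-x_j)\phi(x_j)}{\sum_jK(x-x_j)} .$$

Thus $T$ is the transition operator of a random walk that may start anywhere and then moves on $D_U$.

**Lemma 2.** For any data, $h$ and $r$, iteration (2) converges. Put $u=\hat p^{(\infty)}/\hat p_D$ and $\bar u=m^{-1}\sum_ju(x_j)$. Then

$$u=(1-r)a+\rho\,Tu,\qquad \rho=r/\bar u\in(0,1).\qquad\square\tag{3}$$

*Proof.* Eq. (2) reads $\hat p^{(k+1)}/\hat p_D=(1-r)a+rm\,T\tilde w^{(k)}$. The weights sum to one, so $\tilde w^{(k+1)}$ is proportional to $\{(1-r)a\mathbf 1^\top+rmT\}\tilde w^{(k)}$. This is the power method for a matrix with positive entries, which converges by the Perron–Frobenius theorem. The limit satisfies $\tilde w_j=u(x_j)/(m\bar u)$, giving Eq. (3). At a sample point minimizing $u$ we have $u>\rho u>0$, so $\rho<1$. □

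By reversibility, $\hat p^{(\infty)}$ on $D_U$ is proportional to a personalized PageRank vector with damping $\rho$, and $u$ is its usual degree-normalized score. EL-PUC outputs $P$ where $u\ge1$.

### 4.3. Random walk on the unlabeled data

Take $\delta>0$ with $J+3\delta<\liminf\varepsilon\log m$, and put

$$\Omega_\delta=\{p_D>e^{-(J+\delta)/\varepsilon}\},\qquad\gamma=e^{-(J+2\delta)/\varepsilon},\qquad \xi=e^{-\delta/(4\varepsilon)} .$$

The set $\Omega_{2\delta}=\{p_D>\gamma\}$ lies in a fixed ball. Integrating separately inside and outside a large fixed ball gives

$$\int_{\Omega_\delta^c}p_D\le Ce^{-(J+\delta)/\varepsilon}=o(R^*).\tag{4}$$

The *core* $S_Y$ is the ball around $\mu_Y$ of radius $\lambda^{-1}\sqrt{(4+2d\Lambda)\varepsilon}$. On the cores, $p_D\ge c\varepsilon^{-d/2}$.

Set $q=\Lambda h^2/\varepsilon$. The quadratic Taylor upper bound for $U_Y$ and a Gaussian integral give

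$$\frac{K*p_Y}{p_Y}\ge(1+q)^{-d/2}\exp\frac{h^2|\nabla U_Y|^2}{2\varepsilon^2(1+q)} .$$

Consequently, for small $\varepsilon$,

$$K*p_D\ge(1-o(1))p_D\ \text{ everywhere},\qquad K*p_D\ge e^{h^2/\varepsilon}p_D\ \text{ off }S_P\cup S_N.\tag{5}$$

Let $T_\infty\phi=K*(\phi p_D)/(K*p_D)$ be the population version of $T$.

**Lemma 3.** Let $\phi:\mathbb R^d\to[0,1]$ be nonrandom, possibly depending on $\varepsilon$. W.h.p., throughout $\Omega_{2\delta}$,

$$\hat p_D\ge p_D/2,\qquad|T\phi-T_\infty\phi|\le C\xi\,(T_\infty\phi+\gamma/p_D).\qquad\square$$

*Proof.* The variables $K(x-x_j)\phi(x_j)$ lie in $[0,h^{-d}]$ and have mean $F(x)=K*(\phi p_D)(x)$. By Bernstein's inequality, their average deviates from $F(x)$ by more than $\xi(F(x)+\gamma)$ with probability at most

$$2\exp(-mh^d\xi^2\gamma/3)\le2\exp(-h^de^{\delta/(2\varepsilon)}/3).$$

The average and $F$ are $h^{-d-1}$-Lipschitz in $x$. Take a union bound over a net of radius $\xi\gamma h^{d+1}$, which needs $e^{O(1/\varepsilon)}$ points. W.h.p. the deviation is then at most $4\xi(F+\gamma)$ throughout $\Omega_{2\delta}$.

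Applied to the constant function 1, this and Eq. (5) give $\hat p_D=(1+O(\xi))K*p_D$. Dividing the estimate for $\phi$ by this one finishes the proof. □

Let $(X_k)$ be the walk with operator $T$, and let $\tau\ge0$ be its first time in $S_P\cup S_N\cup\Omega_{2\delta}^c$. The symbols $\Pr_x$ and $\mathrm E_x$ refer to the walk started at $x$, with the data held fixed.

**Lemma 4.** W.h.p., for all $x\in\Omega_\delta$,

$$\mathrm E_x\tau\le Ch^{-2},\qquad\Pr\nolimits_x(X_\tau\notin\Omega_{2\delta})\le e^{-\delta/\varepsilon}.\qquad\square$$

*Proof.* Let $V=\min(1,\gamma/p_D)$. On $\Omega_{2\delta}\setminus(S_P\cup S_N)$, Eq. (5) gives

$$T_\infty V\le\gamma/(K*p_D)\le e^{-h^2/\varepsilon}V .$$

Since $\xi$ is negligible, Lemma 3 gives $TV\le e^{-h^2/(2\varepsilon)}V$ there. Hence $e^{(k\wedge\tau)h^2/(2\varepsilon)}V(X_{k\wedge\tau})$ is a supermartingale.

We have $V\ge e^{-C/\varepsilon}$ everywhere, so $\mathrm E_xe^{\tau h^2/(2\varepsilon)}\le e^{C/\varepsilon}$. Jensen's inequality gives the first bound. The second follows from $V=1$ outside $\Omega_{2\delta}$ and $V\le e^{-\delta/\varepsilon}$ on $\Omega_\delta$. □

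We next find which core the walk reaches. Let $t=\ell+\operatorname{logit}\pi$, so that $\eta=e^t/(1+e^t)$. For $\sigma\in(0,1)$ put $\Psi_\sigma(t)=I_\eta(2\sigma,2-2\sigma)$. With $B_\sigma=\Gamma(2\sigma)\Gamma(2-2\sigma)$,

$$\Psi_\sigma'(t)=\frac{e^{2\sigma t}}{B_\sigma(1+e^t)^2},\qquad\Psi_\sigma''=2(\sigma-\eta)\Psi_\sigma'.\tag{6}$$

**Lemma 5.** Let $H(x)=\Pr_x(X_\tau\in S_P)$. For every $\iota>0$ and every sufficiently small $\delta$, w.h.p. $|H(x)-\Psi_s(t(x))|\le\iota$ on $\Omega_\delta$. □

*Proof.* Put $\phi_\sigma=\Psi_\sigma\circ t$ and $\beta=h/\varepsilon\to0$. For $x\in\Omega_{2\delta}$ and $y=x+h\omega$,

$$(U_Y(y)-U_Y(x))/\varepsilon=\beta\nabla U_Y(x)\cdot\omega+O(\varepsilon\beta^2|\omega|^2).$$

Eq. (6) implies $|\Psi_\sigma'''|\le C\Psi_\sigma'$ and $\Psi_\sigma'(t+b)\le e^{2|b|}\Psi_\sigma'(t)$. Taylor's formula therefore gives

$$\frac{p_D(y)}{p_D(x)}=1+\beta(\eta\nabla W-\nabla U_N)\cdot\omega+O(\beta^2),$$

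$$\phi_\sigma(y)-\phi_\sigma(x)=\Psi_\sigma'(t)\left\{\beta\nabla W\cdot\omega+(\sigma-\eta)\beta^2(\nabla W\cdot\omega)^2+O(\varepsilon\beta^2+\beta^3)\right\}.$$

Coefficients are evaluated at $x$. The constants in these two remainders are at most $Ce^{|\omega|^2/8}$, uniformly in $x$. Multiply the expansions and integrate over $\omega\sim N(0,I)$. The terms $\pm\eta|\nabla W|^2$ cancel, leaving

$$T_\infty\phi_\sigma-\phi_\sigma=\frac{p_D}{K*p_D}\,\beta^2\,\Psi_\sigma'(t)\left\{(\sigma\nabla W-\nabla U_N)\cdot\nabla W+o(1)\right\}.\tag{7}$$

By Eq. (1), the main term in braces equals $(\sigma-s)|\nu|^2$ at $x^*$.

By Scheffé's lemma, we can choose $\sigma_-<s<\sigma_+$ with $\|\Psi_{\sigma_\pm}-\Psi_s\|_\infty\le\iota/2$. Choose a fixed neighborhood $\mathcal O$ of $x^*$ on which, for small $\varepsilon$, the braces have the sign of $\sigma_\pm-s$. Take $\delta$ so small that $\max(U_P,U_N)\ge J+4\delta$ outside $\mathcal O$.

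On $\Omega_{2\delta}$ we have $\min(U_P,U_N)\le J+3\delta$. Thus $|W|\ge\delta$ on $\Omega_{2\delta}\setminus\mathcal O$, and $\Psi'_{\sigma_\pm}(t)$ is negligible there. Eqs (5) and (7) and Lemma 3 now show that, w.h.p., throughout $\Omega_{2\delta}$,

$$T\phi_{\sigma_-}-\phi_{\sigma_-}\le e^{-c/\varepsilon},\qquad T\phi_{\sigma_+}-\phi_{\sigma_+}\ge-e^{-c/\varepsilon}.$$

For bounded $\phi$, optional stopping gives

$$\mathrm E_x\phi(X_\tau)=\phi(x)+\mathrm E_x\sum_{k<\tau}(T\phi-\phi)(X_k).\tag{8}$$

The functions $\phi_{\sigma_\pm}$ tend uniformly to 1 on $S_P$ and to 0 on $S_N$. By Lemma 4, for these functions the left side of Eq. (8) is $H(x)+o(1)$, and the negligible drift bounds contribute $o(1)$. Hence $\phi_{\sigma_+}-o(1)\le H\le\phi_{\sigma_-}+o(1)$ uniformly on $\Omega_\delta$. □

### 4.4. Score of EL-PUC

To pass from $H$ to $u$, we need the values of $u$ on the cores.

**Lemma 6.** W.h.p. the following hold.

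(i) $\bar u=1+o(1)$, $\|u\|_\infty\le Ch^{-2d}$ and $\|u-Tu\|_\infty\le C(1-r)h^{-d}$.

(ii) The oscillation of $u$ on each core is $o(1)$.

(iii) $\sup_{S_N}u=o(1)$. □

*Proof.* (i) Let $z\in D_P$. Since $|z-\mu_P|/\sqrt\varepsilon$ is bounded in probability, w.h.p. $p_D\ge2$ on the $2^d$ axis-parallel cubes of side $h$ with vertex $z$. By independence and $mh^d\to\infty$, w.h.p. each cube contains at least $mh^d$ unlabeled points.

For any $x$, one of these cubes consists of points $y$ with $(x-z)\cdot(y-z)\ge0$. Such points satisfy $|x-y|^2\le|x-z|^2+dh^2$. Hence $\hat p_D(x)\ge e^{-d/2}h^dK(x-z)$, and so

$$\|a\|_\infty\le Ch^{-d},\qquad\hat p_D(z)\ge c.$$

Eq. (3) gives

$$(1-\rho)\|u\|_\infty\le(1-r)\|a\|_\infty.\tag{9}$$

This bounds $u-Tu=(1-r)a-(1-\rho)Tu$ as claimed. Since $\|u\|_\infty\ge\bar u>r$, it also gives $\rho\to1$, and hence $\bar u\to1$.

Write $\phi_j=\phi(x_j)$ and $K_{ij}=K(x_i-x_j)$, and define

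$$\langle\phi,\psi\rangle=\frac1m\sum_j\hat p_D(x_j)\phi_j\psi_j,\qquad \mathcal E(\phi,\psi)=\frac1{2m^2}\sum_{i,j}K_{ij}(\phi_i-\phi_j)(\psi_i-\psi_j).$$

Then $\mathcal E(\phi,\psi)=\langle\phi,\psi-T\psi\rangle$, so Eq. (3) implies

$$(1-\rho)\langle\phi,u\rangle+\rho\,\mathcal E(\phi,u)=(1-r)\langle\phi,a\rangle.\tag{10}$$

Take $\phi=1$. We have $\langle1,u\rangle\le h^{-d}\bar u$ and $\langle1,a\rangle=|D_P|^{-1}\sum_z\hat p_D(z)\ge c$. Thus $1-\rho\ge c(1-r)h^d$, and Eq. (9) gives $\|u\|_\infty\le Ch^{-2d}$.

(ii) Taking $\phi=u$ in Eq. (10) gives $\mathcal E(u,u)\le C(1-r)h^{-2d}$. Let $x,x'$ lie in one core with $|x-x'|\le h$. From $|x_i-x_j|^2\le3(|x-x_i|^2+h^2+|x'-x_j|^2)$ we get

$$K(x-x_i)K(x'-x_j)\le Ch^{-2d}(h^dK_{ij})^{1/3}.$$

By Lemma 3, $\hat p_D\ge1$ on the cores. Jensen's inequality then yields

$$\begin{aligned}|Tu(x)-Tu(x')|&\le\frac1{m^2}\sum_{i,j}K(x-x_i)K(x'-x_j)|u_i-u_j|\\&\le Ch^{-2d}\{h^d\|u\|_\infty\mathcal E(u,u)\}^{1/3}\le Ch^{-3d}(1-r)^{1/3}\le Ch^{4/3}.\end{aligned}$$

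Any two points of a core are joined by at most $1/h$ such steps. Together with the bound on $u-Tu$, this proves (ii).

(iii) Put $\Delta=|\mu_P-\mu_N|$, and let $\chi$ be the indicator of the ball of radius $\Delta/2$ around $\mu_N$. Consider

$$\langle\chi,a\rangle=\frac1{m|D_P|}\sum_{z,j}\chi_jK(x_j-z)\qquad\text{and}\qquad\frac1{m^2}\sum_{i,j}\chi_i(1-\chi_j)K_{ij}.$$

Except with negligible probability, both points in a given term lie within $\Delta/4$ of their class modes. In that case a nonzero term involves points at least $\Delta/2$ apart, so its kernel value is negligible. Both averages therefore have negligible expectation, and w.h.p. both are negligible.

The second average times $\|u\|_\infty$ bounds $|\mathcal E(\chi,u)|$. By Eq. (10) and the lower bound on $1-\rho$, $\langle\chi,u\rangle$ is negligible. W.h.p. $S_N$ contains at least $cm$ points, and $\hat p_D\ge1$ there. Hence $\inf_{S_N}u=o(1)$, and (ii) finishes the proof. □

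These lemmas yield the Beta law.

**Theorem 1.** Under Assumptions 1 and 2, for every $\iota>0$ and every sufficiently small $\delta>0$, w.h.p.

$$\sup_{x\in\Omega_\delta}\left|\pi u(x)-I_{\eta(x)}(2s,2-2s)\right|\le\iota .$$

In particular, $1/u(z)\to\pi$ in probability for each $z\in D_P$. □

*Proof.* Apply Eq. (8) to $u$. By Lemmas 4 and 6, the sum is $O((1-r)h^{-d-2})=o(1)$, and exits from $\Omega_{2\delta}$ contribute a negligible amount. Thus $u=u(\mu_P)H+o(1)$ uniformly on $\Omega_\delta$.

Average this relation over $D_U$. By Eq. (4) and Lemma 6(i), points outside $\Omega_\delta$ contribute $o(1)$ to $\bar u$ w.h.p. The variable $\Psi_s(t(X))$ tends in probability to 1 under $p_P$ and to 0 under $p_N$, so its sample average tends to $\pi$.

Use Lemma 5 with a small tolerance $\iota'$. Since $\bar u\to1$, we obtain $|\pi u(\mu_P)-1|\le C\iota'$ w.h.p., with $C$ depending only on $\pi$. Taking $\iota'$ small proves the first claim. The second holds because $z\in\Omega_\delta$ w.h.p. and $t(z)\to\infty$ in probability. □

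The exceptional set is much less probable than an error of the ML rule. Theorem 1 therefore determines the error at every threshold.

**Corollary 1.** Suppose $\hat b\to b\in(0,1)$ in probability, and put $\theta=\Psi_s^{-1}(b)-\operatorname{logit}\pi$. The rule that outputs $P$ where $\pi u\ge\hat b$ satisfies $R_P/A_P(\theta)\to1$ and $R_N/A_N(\theta)\to1$ in probability. □

*Proof.* Fix $\iota>0$. For small $\delta$, Theorem 1 shows that w.h.p., on $\Omega_\delta$, the rule outputs $P$ when $\ell\ge\theta+\iota$ and $N$ when $\ell<\theta-\iota$. By Eq. (4),

$$A_P(\theta-\iota)-o(R^*)\le R_P\le A_P(\theta+\iota)+o(R^*),$$

and similarly for $R_N$. Apply Lemma 1 and let $\iota\to0$. □

### 4.5. Accuracy of EL-PUC

**Theorem 2.** Let $\theta=\Psi_s^{-1}(\pi)-\operatorname{logit}\pi$. Under Assumptions 1 and 2, the errors of EL-PUC satisfy, in probability,

$$\frac{R_P}{A_P(0)}\to e^{(1-s)\theta},\qquad\frac{R_N}{A_N(0)}\to e^{-s\theta},\qquad\frac R{R^*}\to\kappa(s,\pi):=se^{(1-s)\theta}+(1-s)e^{-s\theta}.$$

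(i) If $s=1/2$, all three limits equal 1 for every $\pi$.

(ii) If $s\ne1/2$, then $\kappa>1$ for every $\pi$, and $\theta$ is not constant in $\pi$.

(iii) $\sup_{0<s<1}\kappa(s,\pi)=\min(\pi,1-\pi)^{-1/2}$, and the supremum is not attained. □

*Proof.* The limits follow from Lemma 1 and Corollary 1 with $\hat b=\pi$. Part (i) follows from $I_\eta(1,1)=\eta$.

Since $\Psi_{1-s}(-t)=1-\Psi_s(t)$, replacing $(s,\pi)$ by $(1-s,1-\pi)$ negates $\theta$ and preserves $\kappa$. We may therefore assume $s<1/2$.

The Beta density is then strictly decreasing, so $I_\eta(2s,2-2s)>\eta$ and $\theta<0$. As a function of $\theta$, the expression for $\kappa$ decreases strictly on $(-\infty,0]$ to the value 1. Hence $\kappa>1$.

Put $G=2sB_s=\Gamma(1+2s)\Gamma(2-2s)$. Integrating Eq. (6) gives

$$e^{2st}(1+e^t)^{-2}\le G\,\Psi_s(t)\le e^{2st}.\tag{11}$$

Thus $\theta=(\frac1{2s}-1)\log\pi+O(1)$ as $\pi\to0$, which completes (ii).

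For (iii), let $M=\min(\pi,1-\pi)^{-1/2}\ge\sqrt2$. The function $\log G$ is convex in $s$, with value 0 and derivative $-2$ at $s=0$. Hence $G\ge e^{-2s}$, and Eq. (11) at $t=\Psi_s^{-1}(\pi)$ gives

$$e^{-s\theta}\le e^s\pi^{-(1/2-s)}(1-\pi)^{-s}\le e^sM .$$

By the monotonicity in $\theta$ noted above,

$$\kappa\le Me^s\{1-s+se^{-1}M^{-1/s}\}.$$

The inequality $e^{-y}\le1/(ey)$ for $y>0$ gives

$$se^{-1}M^{-1/s}\le\frac{2s^2}{e^2\log2}<0.4\,s^2 .$$

Also $e^{-s}\ge1-s+\frac5{12}s^2$ for $0\le s\le1/2$. Therefore $\kappa<M$.

As $s\to0$, we have $G\to1$ and $t=\Psi_s^{-1}(\pi)\to-\infty$. Eq. (11) gives $e^{2st}\to\pi$, so $\kappa\to\pi^{-1/2}$. By symmetry, $\kappa\to(1-\pi)^{-1/2}$ as $s\to1$. □

For ordinary classification, in which the prior does not shift, the same score gives a guarantee that is uniform in the prior.

**Corollary 2.** Fix $z\in D_P$, and output $P$ where $u\ge u(z)/2$. The ratio of $\pi R_P+(1-\pi)R_N$ to the Bayes error under prior $\pi$ tends in probability to $\kappa(s,1/2)<\sqrt2$. The constant $\sqrt2$ is sharp. □

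*Proof.* By Lemma 1, thresholding $t$ at $t_0$ has error asymptotic to

$$2R^*\pi^s(1-\pi)^{1-s}\{se^{(1-s)t_0}+(1-s)e^{-st_0}\}.$$

The Bayes rule has $t_0=0$. By Theorem 1 and Corollary 1, the stated rule behaves as $t_0=\Psi_s^{-1}(1/2)$. Theorem 2(iii) gives the bound. It also gives sharpness, since every $s\in(0,1)$ occurs (Section 5). □

### 4.6. Corrected EL-PUC

The distortion can be undone once $s$ is known. We estimate $s$ by counting the ambiguous unlabeled points on the two sides of the boundary. Fix $z\in D_P$ and $\zeta\in(0,1/2)$, and set

$$\hat\pi=1/u(z),\qquad v=u/u(z),$$

$$m_-=\#\{j:\zeta\le v(x_j)<\tfrac12\},\qquad m_+=\#\{j:\tfrac12\le v(x_j)<1-\zeta\},\qquad\hat s=\frac{m_+^{2/3}}{m_-^{2/3}+m_+^{2/3}}.$$

The corrected rule is

$$y=P\iff v(x)\ge I_{\hat\pi}(2\hat s,2-2\hat s).\tag{12}$$

If $\hat\pi$ or $\hat s$ is not a number in $(0,1)$, the output is arbitrary.

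**Theorem 3.** Under Assumptions 1 and 2, for every $\iota>0$ and every sufficiently small fixed $\zeta$, rule (12) satisfies, w.h.p.,

$$|R_P/A_P(0)-1|\le\iota,\qquad|R_N/A_N(0)-1|\le\iota .$$

Its error is thus within a factor $1+\iota$ of the ML rule's error, simultaneously for all measurement priors. □

*Proof.* Put $Q(t)=se^{(1-s)t}-(1-s)e^{-st}$. By Lemma 1, for fixed $t'<t''$, the $p_D$-probability of $\{t'\le t<t''\}$ is asymptotic to

$$2R^*\pi^s(1-\pi)^{1-s}\{Q(t'')-Q(t')\}.$$

Since $mR^*\to\infty$, the number of sample points in this set divided by its mean tends to 1 in probability. By Eq. (4), w.h.p. only $o(mR^*)$ points lie outside $\Omega_\delta$.

Write $t_b=\Psi_s^{-1}(b)$. By Theorem 1, within $\Omega_\delta$ each of the two bins is sandwiched between intervals of $t$ whose endpoints are arbitrarily close to the corresponding $t_b$. Hence, in probability,

$$\frac{m_+}{m_-}\to\frac{Q(t_{1-\zeta})-Q(t_{1/2})}{Q(t_{1/2})-Q(t_\zeta)}.\tag{13}$$

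As $\zeta\to0$, Eq. (6) gives

$$e^{-st_\zeta}\sim(2sB_s\zeta)^{-1/2},\qquad e^{(1-s)t_{1-\zeta}}\sim(2(1-s)B_s\zeta)^{-1/2}.$$

The right side of Eq. (13) therefore tends to $(s/(1-s))^{3/2}$. So $\hat s$ converges in probability to a number $s_\zeta$, and $s_\zeta\to s$ as $\zeta\to0$.

Since $\hat\pi\to\pi$, Corollary 1 applies to rule (12) with $b=\Psi_{s_\zeta}(\operatorname{logit}\pi)$. The associated $\theta$ tends to 0 with $\zeta$, and Lemma 1 completes the proof. □

### 4.7. Necessary sample size

By Lemma 1, Assumption 2 asks for slightly more than $1/R^*$ unlabeled points. Labeling the points would not lower this exponent.

**Theorem 4.** Let $U_P,U_N$ be strongly convex and satisfy Assumption 1, and let $0<\delta<J$. There are two other such pairs, with exponents in $(J,J+\delta]$, and a constant $c>0$ with the following property. Any learner that knows $\pi$ and $\varepsilon$ and receives at most $e^{(J-\delta)/\varepsilon}$ labeled samples from each class has

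$$\max_{\text{the two pairs}}\Pr\left(R\ge e^{c/\varepsilon}R^*\right)\ge\tfrac12-o(1),$$

where $R$ and $R^*$ refer to the pair generating the data. □

*Proof.* Choose a smooth function $0\le\varphi\le\delta$ with $\varphi(x^*)>0$ and compact support in $\{\min(U_P,U_N)>J-\delta/2\}$. Scale it down so that adding it preserves strong convexity. Take the pairs $(U_P+\varphi,U_N)$ and $(U_P,U_N+\varphi)$. Since $x^*$ was the unique minimizer, both exponents lie in $(J,J+\delta]$.

Adding $\varphi$ increases the normalized density off its support. It therefore changes the distribution by at most $C\varepsilon^{-d/2}e^{-(J-\delta/2)/\varepsilon}$ in total variation. Under either new pair, the law of the whole training set is within $o(1)$ of its law under the original pair.

Let $R_0^*$ be the original ML error. Under the original pair, every classifier has $R_P\ge R_0^*$ or $R_N\ge R_0^*$. One of these events has probability at least $1/2$. Choose the new pair that leaves that class unchanged. Under it, $R\ge R_0^*/2$ with probability at least $1/2-o(1)$. By Lemma 1, its own ML error is exponentially smaller than $R_0^*$. □

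Such a learner can simulate unlabeled samples, so the bound covers PUC as well.

## 5. Discussion

Two examples show the meaning of $s$. Suppose first that both classes carry the same centrally symmetric noise, so that $U_Y(x)=U(x-\mu_Y)$ with $U$ even. Then $x^*$ is the midpoint and $s=1/2$. This includes Gaussians with any common covariance, the family used for the artificial data in [13]. In this case the PageRank score $u/u(z)$ estimates the posterior itself.

Suppose next that the classes are one-dimensional Gaussians with standard deviations $\sigma_P\sqrt\varepsilon$ and $\sigma_N\sqrt\varepsilon$. Then $s=\sigma_P/(\sigma_P+\sigma_N)$, so every $s\in(0,1)$ occurs. For $\sigma_N=3\sigma_P$ and $\pi=1/2$, the limiting rule thresholds the likelihood ratio at about 0.195 instead of 1, and $\kappa\approx1.20$.

The gain from iterating is large in this regime. A new positive sample lies at distance of order $\sqrt\varepsilon$ from $D_P$, so in probability $\hat p_P\to0$ there while $\hat p_D\ge1$. NL-PUC with the same kernel therefore has $R_P\to1$.

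The particular weights in Eq. (2) also appear to matter. For a walk with stationary density proportional to $p_D^k$, the calculation behind Eq. (7) formally gives the law Beta$(ks,k(1-s))$. This is uniform only for $k=2$ and $s=1/2$. We have proved only the case $k=2$, which is the one EL-PUC produces.

## 6. Conclusion

In the low-noise limit, EL-PUC computes a Beta distribution function of the posterior. It inherits the prior invariance of the ML rule exactly when the two potentials are equally steep at their contact point. In all other cases its loss is an explicit constant, which can be removed without further labels and at the optimal sample size exponent.

The results concern a fixed dimension, a narrow kernel and $r$ close to one. They do not cover the default $r=0.5$ or the plug-in width used in [13], and we have not optimized the exponent $9d+4$ or run experiments. Bounds at a fixed noise level and the extension to several contact points remain open.
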